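# Coresets for Estimating Means on Graphs within a Sampling Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Vahidian, Mirzasoleiman and Cloninger estimate the mean of a smooth function on a graph from a weighted set of vertices, where each vertex has its own sampling cost. Their error bound has an unspecified rate, and it does not limit the amount spent. We prove explicit bounds on both error and cost, for every graph and every positive cost function, with positive weights. A deterministic algorithm stays within a budget $B$ and has squared error at most a cost-weighted spectral tail divided by the budget left after paying for the leading eigenvectors. The coefficients of both terms are optimal. A randomized algorithm gives an unbiased estimate whose cost is governed by an average of the vertex costs. It implies that every $m$-dimensional low-frequency space has an exact positive rule on at most $m$ vertices whose cost is within a constant factor of the expected cost of $m$ draws from the Lewis density. The best previous construction gives this bound with an extra factor $\log m$.

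## 1 INTRODUCTION

Surveys, sensor networks and semi-supervised learning all require the average of a quantity attached to the nodes of a network. When neighboring nodes carry similar values, a few weighted measurements, called a coreset, can stand in for the rest. The measurements are seldom equally priced. A remote sensor or an expert label may cost many times more than a typical one, so the resource to control is the total cost.

Vahidian, Mirzasoleiman and Cloninger [1] proposed a greedy algorithm, SCGIGA, for this problem. At each step it takes the cheapest vertex whose score is within a factor $\kappa$ of the best. In the notation of Section 3, their main theorem states that $K$ vertices give

$$
|\mu_f-\widehat\mu_f|\le \frac{\|f\|}{\lambda^\ell\sqrt n}\,\eta\,v_K,\qquad v_K=O\big((1-\kappa^2\epsilon^2)^{K/2}\big), \tag{1}
$$

for some $\epsilon$, where $\eta\le1$ bounds the error after the first step.

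This leaves two questions open. The first is the cost: the bound says nothing about it, and SCGIGA may select an arbitrarily expensive vertex. The second is the rate. The constant $\epsilon$ comes from [2], and we observe in Section 6 that it is at most $1/(n-1)$ whenever the transition matrix is invertible. The geometric factor is then $1-O(1/n)$ for every $K\le n$.

For equal costs, recent work on positive quadrature gives a rate of optimal order in terms of the spectrum [3]. Unequal costs bring a new obstacle. If we lower the weight of an expensive vertex and compensate elsewhere, a cheap vertex may reach weight zero first. We then incur error and save almost nothing.

We overcome this obstacle in two ways.

- **A hard budget.** Theorem 1 compares a pruned coreset with every nonnegative weight vector on sufficiently cheap vertices, with optimal leading constants.
- **An average cost.** Theorem 2 gives unbiased positive weights whose expected error and cost are bounded by one computable weighted sum of the vertex costs, without logarithmic factors.

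Our main result, Theorem 3, turns these into replacements for (1). The guarantees concern new algorithms, which take more computation than SCGIGA.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 presents the algorithms, Section 5 bounds the estimation error, and Section 6 gives examples and lower bounds. The proofs are in the Appendix.

## 2 RELATED WORK

Linderman and Steinerberger [4] bounded the quadrature error on a graph by a quantity that depends only on the vertices and weights. The paper [1] minimizes this quantity by adapting the geodesic ascent of Campbell and Broderick [2]. Shen and Cloninger [5] give a later greedy method, analyzed on stochastic block models. Exact positive rules on $m$ vertices exist for the first $m$ eigenvectors [6], and finding a smallest exact rule is NP-hard [7]. The linear programs of [8] allow vertex costs, but charge a vertex in proportion to its weight. In our problem any positive weight incurs the full cost.

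Kernel quadrature supplies explicit rates for equal costs. Hayakawa, Oberhauser and Lyons [9] bound the squared error of positive rules in terms of the sum $\Sigma_r$ of the kernel eigenvalues after the first $r$. The closest work to ours is by Neumayer, Schäfer and Ullrich [3]. They reach squared error $\Sigma_r/r$ with $39r$ nodes semi-constructively, and with about $2.62r$ nodes non-constructively. They also show that $134m\log(4m/\delta)$ independent draws from the Lewis density support an exact positive rule for an $m$-dimensional space with probability at least $1-\delta$. Their subsequent compression controls the number of nodes and does not address cost.

Nonuniform costs have been studied for function recovery [10] and experimental design [11]. If signed weights are allowed, determinantal sampling gives an exact rule whose inclusion probabilities are the leverage scores (see [12]). Theorem 3(c) is a counterpart for positive weights.

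Several of our tools are classical. With unit costs and $H=0$, Theorem 1 is a form of Maurey's lemma [13], and its algorithm is a backward elimination. The square root of the cost appears as in optimal survey allocation [14]. Algorithm 2 takes mean-zero steps to the boundary of a box, as in the cube method [15], along least-squares directions, as in the Gram–Schmidt walk [16]. Its sampling rates combine Lewis weights [17, 18] with ridge leverage scores [19], and its analysis uses Zhang's concave penalty [20]. The new steps are Lemmas 6 and 8, which reconcile positivity with unequal costs.

## 3 GENERAL FRAMEWORK

Let $G=(V,E)$ have $n$ vertices, a symmetric nonnegative adjacency matrix $A\ne0$, degree matrix $D$ and largest degree $d_{\max}$. Vector norms are Euclidean.

**Definition 3.1.** The lazy walk matrix is $P=I+(A-D)/d_{\max}$. It is symmetric and stochastic. We order its eigenvalues so that $1=\lambda_1\ge|\lambda_2|\ge\dots\ge|\lambda_n|$.

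**Definition 3.2.** For $0<\lambda<1$, the space $P_\lambda$ is spanned by the eigenvectors with $|\lambda_j|>\lambda$.

A coreset is a vector $w\ge0$ with support $S\subseteq V$. It estimates $\mu_f=\frac1n\sum_v f(v)$ by $\widehat\mu_f=\sum_{v\in S}w_vf(v)$. Given costs $C:V\to(0,\infty)$, its cost is $C(S)=\sum_{v\in S}C(v)$. We write $\bar C$ for the mean vertex cost and $C^r_{\max}$ for the sum of the $r$ largest costs.

### 3.1 PROBLEM DEFINITION

Fix an integer $\ell\ge1$. Let $u=\frac1n\mathbf 1$, let $Q=\sqrt n\,P^\ell$ have columns $q_v$, and put

$$
J(w)=\|Q(w-u)\|^2=n\|P^\ell w-u\|^2,\qquad \Sigma_r=\sum_{j>r}\lambda_j^{2\ell}.
$$

Every $f\in P_\lambda$ equals $P^\ell g$ for some $g$ with $\|g\|\le\lambda^{-\ell}\|f\|$. Hence, as in [1, 4],

$$
|\mu_f-\widehat\mu_f|=|\langle g,P^\ell(w-u)\rangle|\le\frac{\|f\|}{\lambda^\ell\sqrt n}\sqrt{J(w)}. \tag{2}
$$

The factor $\eta v_K$ in (1) is a bound on $\sqrt{J(w)}$. Our task is to make $J(w)$ and $C(S)$ small together.

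## 4 OPTIMIZATION ALGORITHMS

### 4.1 OPTIMIZATION WITH A HARD BUDGET

Let $H$ be any $n\times n$ matrix, with columns $h_v$. It represents the part of $Q$ that we pay to reproduce exactly. A natural choice is $H_r$, the truncation of $Q$ to its first $r$ eigenvectors. Define

$$
R_H(\theta)=\int_0^\theta\operatorname{rank}\{h_v: s<C(v)\le\theta\}\,ds,
\qquad
L_H(z)=\sum_v z_v\sqrt{C(v)}\,\|q_v-h_v\|.
$$

Thus $R_H$ is a cost-weighted rank, and $L_H$ measures what $H$ leaves out. If $H$ has rank at most $r$, the integrand is at most $\min(r,|\{v:C(v)>s\}|)$, so $R_H(\theta)\le C^r_{\max}$.

> **Algorithm 1 (pruning).** The inputs are $B$ and $H$. For each value $\theta$ of $C$ with $b:=B-R_H(\theta)-2\theta>0$:
>
> 1. Let $z_\theta$ minimize $J(z)+L_H(z)^2/b$ over $z\ge0$ supported on $\{v:C(v)\le\theta\}$. Set $S=\operatorname{supp}z_\theta$ and $\Lambda=L_H(z_\theta)$.
> 2. Define $\Phi(S)=\min\{J(w):w\ge0,\ \operatorname{supp}w\subseteq S,\ L_H(w)\le\Lambda\}$.
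> 3. While $C(S)>B$, delete the vertex $v\in S$ that minimizes $\big(\Phi(S\setminus\{v\})-\Phi(S)\big)/C(v)$.
> 4. Record a minimizer for $\Phi(S)$.
>
> Return the recorded vector with the smallest $J$.

The minima exist because $J(w)\ge(\sum_vw_v-1)^2$. The algorithm solves $O(n^3)$ convex quadratic programs.

**Theorem 1.** *Let $\theta$ be a value of $C$ with $B>R_H(\theta)+2\theta$. Algorithm 1 returns a coreset $w$ of cost at most $B$ such that, for every $z\ge0$ supported on $\{v:C(v)\le\theta\}$,*

$$
J(w)\le J(z)+\frac{L_H(z)^2}{B-R_H(\theta)-2\theta}. \tag{3}
$$

*If all costs equal $1$ and $B=K$ is an integer with $K>r\ge\operatorname{rank}H$, then $b$ in the algorithm and the denominator in (3) may both be replaced by $K-r-\frac12$.*

The proof is in Appendix A. Section 6.2 shows that neither the coefficient of $L_H^2$ nor that of $R_H$ can be lowered.

### 4.2 OPTIMIZATION AT AVERAGE COST

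The term $R_H$ charges for the most expensive set of independent columns. To replace it by an average, we let cheap vertices absorb the error made in removing expensive ones.

We describe the method for arbitrary nonzero vectors $(y_v)_{v\in V}$, the columns of a matrix $Y$, and prices $p_v>0$. In the main application $y_v=q_v/n$, so that $\|Y(x-\mathbf 1)\|^2=J(x/n)$.

**Definition 4.1.** Rates $\pi\in(0,\infty)^V$ are *admissible* if, with $M=\sum_v y_vy_v^T/\pi_v$,

$$
\Gamma_v(\pi):=\big(y_v^T(M+p_vI)^{-1}y_v\big)^{1/2}\le\pi_v\quad\text{for all }v. \tag{4}
$$

Each vertex uses its own price as the ridge parameter. The best rates can be found by the iteration of Cohen and Peng [18]. The map $\Gamma$ is increasing, and $\Gamma(a\pi)\le\sqrt a\,\Gamma(\pi)$ for $a\ge1$. It therefore contracts the metric $\max_v|\log(\pi_v/\pi'_v)|$ by a factor $1/2$ and has a unique fixed point. From any admissible start, such as $\pi=\mathbf 1$, the iterates remain admissible and decrease to that point. The fixed point is thus the least admissible vector.

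> **Algorithm 2 (rounding).** The inputs are $Y$, the prices $p$ and admissible rates $\pi$. Round each $p_v$ up to a power of two $t_v$, and set $x=\mathbf 1$. For each value $t$ of the $t_v$, in decreasing order, run the following *stage*.
>
> 1. Set $\mathcal F=\{v:t_v=t,\ 0<\pi_vx_v<1\}$, $\mathcal R=\{v:t_v<t,\ 0<x_v<2\}$ and $W=tI+\sum_{v\in\mathcal R}y_vy_v^T/\pi_v$.
> 2. Find a nonzero $\xi\in\mathbb R^{\mathcal F}$ for which $e=\sum_{v\in\mathcal F}\xi_vy_v/\pi_v$ satisfies $e^TW^{-1}e\le4\|\xi\|^2$. If there is none, end the stage.
> 3. Set $\Delta_v=\xi_v/\pi_v$ on $\mathcal F$, $\Delta_v=-y_v^TW^{-1}e/\pi_v$ on $\mathcal R$, and $\Delta_v=0$ elsewhere.
> 4. Take the maximal segment of the line $x+\mathbb R\Delta$ on which $0\le\pi_vx_v\le1$ for $v\in\mathcal F$ and $0\le x_v\le2$ for $v\in\mathcal R$. Move to a random endpoint, with probabilities that give the move mean zero. Return to step 1.
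>
> After the last stage, return $x$.

Each move removes a vertex from $\mathcal F\cup\mathcal R$, so there are at most $n^2$ moves in all. Step 2 is a symmetric eigenvalue problem.

**Theorem 2.** *The output of Algorithm 2 satisfies $x\ge0$, $\mathbb Ex=\mathbf 1$ and*

$$
\mathbb E\Big[\|Y(x-\mathbf 1)\|^2+\sum_{v:\,x_v>0}p_v\Big]\le384\sum_vp_v\pi_v .
$$

The proof is in Appendices B and C.

## 5 THEORETICAL ASPECTS

We now bound the error in estimating the mean. Two further quantities enter the statement.

For $\tau>0$, the *effective cost* is $\mathcal D_\tau=\sum_vC(v)\pi_v$, where $\pi$ is the least admissible vector for $y_v=q_v/n$ and $p_v=\tau C(v)$. The parameter $\tau$ is the exchange rate between squared error and cost.

Let $m=\dim P_\lambda$, and let $\phi_v\in\mathbb R^m$ list the values at $v$ of a basis of $P_\lambda$. The *$\ell_1$ Lewis weights* of $P_\lambda$ are the unique positive numbers $\omega_v$ with $\omega_v^2=\phi_v^T(\sum_s\phi_s\phi_s^T/\omega_s)^{-1}\phi_v$ [17, 18]. They sum to $m$, and $\omega/m$ is called the Lewis density.

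**Theorem 3.** *The following hold for every graph and every cost function $C:V\to(0,\infty)$.*

*(a) Let $0\le r\le n$ and $B>C^r_{\max}+2C^1_{\max}$. Algorithm 1 with $H=H_r$ returns a coreset with $C(S)\le B$ such that, for all $f\in P_\lambda$,*

$$
|\mu_f-\widehat\mu_f|\le\frac{\|f\|}{\lambda^\ell\sqrt n}\left(\frac{\bar C\,\sum_{j>r}\lambda_j^{2\ell}}{B-C^r_{\max}-2C^1_{\max}}\right)^{1/2}.
$$

*(b) For every $\tau>0$, Algorithm 2 gives a coreset $w=x/n$ whose estimate is unbiased for every function on $V$. With probability at least $1/2$,*

$$
C(S)\le768\,\mathcal D_\tau\quad\text{and}\quad|\mu_f-\widehat\mu_f|\le\frac{\|f\|}{\lambda^\ell\sqrt n}\sqrt{768\,\tau\mathcal D_\tau}\ \text{ for all }f\in P_\lambda .
$$

*Moreover, $\mathcal D_\tau\le4R_H(C^1_{\max})+2L_H(u)/\sqrt\tau$ for every matrix $H$.*

*(c) There is a coreset that is exact on $P_\lambda$, has at most $m$ vertices, and satisfies*

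$$
C(S)\le384\sum_v\omega_vC(v).
$$

*There is also a single distribution on exact coresets with at most $m$ vertices, independent of $C$, such that $\Pr(v\in S)\le384\,\omega_v$ for every $v$.*

The proof is in Appendix D.

Three ideas drive the argument. First, a coreset that is over budget always has a vertex whose removal adds little error per unit of cost saved. We find it using a commuting family of operators indexed by cost. The vertex that maximizes the associated norm reaches weight zero no later than any other, so no cheap vertex blocks the step.

Second, in Algorithm 2 a cheap vertex stops absorbing error when its weight reaches $0$ or $2$. A potential function bounds the total rate of these vertices, and admissibility converts that rate into a number of lost directions.

Third, the vertices fixed in earlier stages also cause lost directions. We count the troublesome ones by the eigenvalues of a single matrix shared by all stages. Each eigenvalue contributes a geometric series, so the bound does not depend on the number of cost levels.

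The last claim in (b) shows that Algorithm 2, which takes no matrix $H$ as input, competes with the best $H$ up to constants. In (c), the draws used in [3] have expected total cost $134\log(4m/\delta)\sum_v\omega_vC(v)$, and our bound removes the logarithm.

We record two special cases.

**Corollary 4 (equal costs).** *For integers $K>r$ with $0\le r\le n$, Algorithm 1 finds a coreset of at most $K$ vertices such that, for all $f\in P_\lambda$,*

$$
|\mu_f-\widehat\mu_f|\le\frac{\|f\|}{\lambda^\ell\sqrt n}\left(\frac{\Sigma_r}{K-r-\frac12}\right)^{1/2}.
$$

In particular, on a graph the bound $\Sigma_r/r$ of [3] is reached constructively with $2r+1$ vertices.

**Corollary 5 (mean cost).** *Let $\gamma>0$ and $k=n\max_v\big[P^{2\ell}(P^{2\ell}+\gamma I)^{-1}\big]_{vv}$. Algorithm 2 finds an unbiased coreset with*

$$
\mathbb E\left[\frac{J(w)}{\gamma}+\frac{|S|}{k}+\frac{C(S)}{k\bar C}\right]\le768 .
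$$

Suppose that every power of $P$ has constant diagonal, and take $\gamma=\Sigma_r/r>0$. Then $k=\sum_j\lambda_j^{2\ell}/(\lambda_j^{2\ell}+\gamma)\le2r$. So $J=O(\Sigma_r/r)$ is attained at cost $O(r\bar C)$, however uneven the costs are.

## 6 ANALYTICAL EVIDENCE

We report no experiments. The examples below compare the guarantees and test their sharpness.

### 6.1 THE GUARANTEE FOR SCGIGA

The proof of (1) uses the constant $\epsilon$ of [2, Section 3]. Project the columns $q_v$ onto $\mathbf 1^\perp$ and normalize them. If $P$ is invertible and $n\ge3$, the resulting vectors are the vertices of an $(n-1)$-dimensional simplex in the unit ball, and $\epsilon$ is the radius of the largest ball about the origin inside it. Euler's inequality for simplices bounds this radius by $1/(n-1)$. Hence

$$
(1-\kappa^2\epsilon^2)^{K/2}\ge1-\frac{n}{(n-1)^2}\qquad\text{for all }K\le n.
$$

For the cost, take a star with $d$ leaves and $\ell=1$. The initial score of a vertex is inversely proportional to the norm of its column of $P$. This norm is $1/\sqrt d$ at the center and at least $1/\sqrt2$ at a leaf. For $\kappa>\sqrt{2/d}$, SCGIGA therefore selects the center whatever it costs.

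### 6.2 SHARPNESS ON CLUSTERED DATA

Let $G$ consist of $m$ disjoint cliques $V_j$ with loops, where the edges in $V_j$ have weight $1/|V_j|$. Then $P$ averages over each clique. Writing $\alpha_j=|V_j|/n$ and $w(V_j)$ for the total weight on $V_j$, we have

$$
J(w)=\sum_j\frac{(w(V_j)-\alpha_j)^2}{\alpha_j}.
$$

**Theorem 1.** Take equal cliques and unit costs. Any $K$ vertices give $J\ge1-K/m$, even with signed weights.

With $H=Q$ and $z=u$ we have $L_H=0$ and $R_H(1)=m$. Replacing $R_H$ by $aR_H$ in (3), with $a<1$, would give $J=0$ with fewer than $m$ vertices for large $m$, which is impossible.

With $H=0$ and $z=su$ we have $J(z)=(1-s)^2$ and $L_H(z)^2=s^2m$. Replacing $L_H^2$ by $aL_H^2$ and optimizing over $s$ would give $J\le1-\frac{K-2}{K-2+am}$. Letting $m\to\infty$ and then $K\to\infty$ forces $a\ge1$.

**Theorems 2 and 3(c).** Now allow arbitrary clique sizes and a price $p_j$ on $V_j$. The rates $\pi_v=\min(1,\sqrt{\alpha_j/p_j})/|V_j|$ are admissible, and

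$$
\sum_vp_v\pi_v=\sum_j\min\big(p_j,\sqrt{\alpha_jp_j}\big).
$$

An unbiased rule that visits $V_j$ with probability $s$ has $\mathbb E\,w(V_j)^2\ge\alpha_j^2/s$. Its expected error plus price on that clique is at least

$$
\alpha_j(1/s-1)+p_js\ge\min\big(p_j,\sqrt{\alpha_jp_j}\big).
$$

Algorithm 2 is thus within a factor $384$ of the best unbiased rule on every such instance. Also, $\omega_v=1/|V_j|$, and an exact rule must visit every clique. For costs that are constant on cliques, Theorem 3(c) is therefore optimal up to its constant.

### 6.3 COMPARISON WITH THE BEST CORESET

On any graph, let $S^*$ have cost $B^*$ and largest vertex cost $\theta<B/2$, and let $z$ be the optimal nonnegative weights on $S^*$. Then $Qz$ is the projection of the unit vector $Qu$ onto a convex cone, so $\|Qz\|\le1$. Since $Q$ has nonnegative entries, the choice $H=0$ gives

$$
L_0(z)^2\le B^*\sum_vz_v^2\|q_v\|^2\le B^*\|Qz\|^2\le B^*.
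$$

Algorithm 1 therefore achieves $J(w)\le J(z)+B^*/(B-2\theta)$ without knowing $S^*$. Bhaskara, Suresh and Zadimoghaddam [21] use nonnegativity to a similar end for $\ell_1$ error and equal costs.

## 7 DISCUSSION AND CONCLUSIONS

We replaced the guarantee of [1] with explicit bounds on both the estimation error and the total sampling cost. The deterministic bound has optimal leading constants. The randomized bound depends on an average of the costs and shows that positive exact rules need no logarithmic overhead in cost.

The constant $384$ has not been optimized. Both algorithms use dense linear algebra, and neither builds its coreset one vertex at a time. We do not know whether a forward greedy method with the running time of SCGIGA can match these bounds.

## A Proof of Theorem 1

**Lemma 6.** *Let $X$ be a matrix with columns $(x_v)_{v\in S}$, and let $\mathcal N\subseteq\mathbb R^S$ be a subspace. Put $\mathcal N_s=\{\xi\in\mathcal N:\xi_v=0\text{ whenever }C(v)\le s\}$. Suppose that*

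$$
\int_0^\infty\dim\mathcal N_s\,ds\ge\beta>0\qquad\text{and}\qquad\sum_{v\in S}\sqrt{C(v)}\,\|x_v\|\le\Lambda .
$$

*Then there are $v\in S$ and $\xi\in\mathcal N$ with $\xi_v=\max_a|\xi_a|=1$ and $\|X\xi\|^2\le C(v)\Lambda^2/\beta^2$.*

*Proof.* If $X$ annihilates a nonzero vector of $\mathcal N$, a suitable multiple of that vector works. Otherwise $\Lambda>0$, and $[\xi,\zeta]=\langle X\xi,X\zeta\rangle$ is an inner product on $\mathcal N$. Denote its norm by $\|\cdot\|_X$. Define $e_v,g_v\in\mathcal N$ by

$$
[e_v,\xi]=\xi_v,\qquad[g_v,\xi]=\langle x_v,X\xi\rangle\qquad(\xi\in\mathcal N).
$$

Then $\|g_v\|_X\le\|x_v\|$, and

$$
[\xi,\zeta]=\sum_v[e_v,\xi]\,[g_v,\zeta]. \tag{5}
$$

Let $E_s$ be the orthogonal projection onto $\mathcal N_s$ for this inner product, and set $T_t=\int_0^tE_s\,ds$. The spaces $\mathcal N_s$ are nested, so the self-adjoint operators $T_t$ commute, and $T_t$ has norm at most $t$. Since $E_se_v=0$ for $s\ge C(v)$,

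$$
T_te_v=T_{\min(t,C(v))}\,e_v . \tag{6}
$$

Computing the trace in an orthonormal basis by (5), and then using (6), gives

$$
\beta\le\operatorname{tr}T_\infty=\sum_v[T_\infty e_v,g_v]\le\sum_v\|T_{C(v)}e_v\|_X\,\|x_v\| .
$$

Hence some vertex $v_0$, of cost $t=C(v_0)$, satisfies $\|T_te_{v_0}\|_X\ge\sqrt t\,\beta/\Lambda$.

Keep this $t$. Let $v$ maximize $\|T_te_v\|_X$ over all of $S$, and call the maximum $\rho$, so that $\rho\ge\sqrt t\,\beta/\Lambda$. Put $\xi=T_t^2e_v/\rho^2$. Then $\xi_a=[T_te_a,T_te_v]/\rho^2$, so $|\xi_a|\le1$ for all $a$ and $\xi_v=1$. By (6) and commutativity, $T_t^2e_v=T_{\min(t,C(v))}T_te_v$. Therefore

$$
\|X\xi\|\le\frac{\min(t,C(v))}{\rho}\le\frac{\sqrt{t\,C(v)}}{\rho}\le\frac{\sqrt{C(v)}\,\Lambda}{\beta}.\qquad\square
$$

*Proof of Theorem 1.* Every recorded vector has cost at most $B$. Fix $\theta$, and consider a set $S$ in step 3 with $C(S)>B$. Put $\beta=C(S)-R_H(\theta)-\theta>0$. We claim that some $v\in S$ satisfies

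$$
\Phi(S\setminus\{v\})-\Phi(S)\le C(v)\,\Lambda^2/\beta^2. \tag{7}
$$

Let $w$ attain $\Phi(S)$. If $w_v=0$ for some $v\in S$, the left side of (7) vanishes for that $v$. Otherwise set $x_v=w_v(q_v-h_v)$ and

$$
\mathcal N=\Big\{\xi\in\mathbb R^S:\ \sum_v\xi_vw_vh_v=0,\ \ \sum_v\xi_v\sqrt{C(v)}\,\|x_v\|=0\Big\}.
$$

For $0\le s<\theta$,

$$
\dim\mathcal N_s\ge|\{v\in S:C(v)>s\}|-\operatorname{rank}\{h_v:s<C(v)\le\theta\}-1 .
$$

The right side integrates to $\beta$ over $[0,\theta]$. Also $\sum_v\sqrt{C(v)}\|x_v\|=L_H(w)\le\Lambda$. Lemma 6 thus provides $v$ and $\xi$.

For $|\sigma|\le1$, the vector with entries $w_a(1-\sigma\xi_a)$ is nonnegative and has the same value of $L_H$ as $w$. Along this segment $J$ is a quadratic in $\sigma$ with its minimum at $0$. Its leading coefficient is $\|\sum_a\xi_aw_aq_a\|^2=\|X\xi\|^2$. At $\sigma=1$ the weight of $v$ is zero and $J$ equals $\Phi(S)+\|X\xi\|^2$. This proves (7). The vertex that the algorithm deletes then satisfies (7) as well.

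Let $\beta_0>\beta_1>\cdots$ be the successive values of $\beta$. Before each deletion $\beta_i>b+\theta$, so $\beta_{i+1}>b$. The total increase of $\Phi$ is at most

$$
\Lambda^2\sum_i\frac{\beta_i-\beta_{i+1}}{\beta_i^2}\le\Lambda^2\sum_i\Big(\frac1{\beta_{i+1}}-\frac1{\beta_i}\Big)\le\frac{\Lambda^2}{b}.
$$

Initially $\Phi(S)\le J(z_\theta)$. The recorded vector therefore has $J\le J(z_\theta)+L_H(z_\theta)^2/b$, and the choice of $z_\theta$ gives (3).

For unit costs, the values $\beta_i$ at which deletions occur are distinct integers, each at least $K-r\ge1$. The total increase is then at most $\Lambda^2\sum_{j\ge K-r}j^{-2}\le\Lambda^2/(K-r-\frac12)$. $\square$

## B Auxiliary Lemmas

We analyze Algorithm 2. Since $t_v\ge p_v$, condition (4) remains true with $t_v$ in place of $p_v$. By construction, $x$ is a bounded nonnegative martingale with at most $n^2$ steps, so it has mean $\mathbf 1$ at the start and end of every stage.

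Let $x^t$ be the state at the start of stage $t$, and put $m_t=\sum_{v:\,t_v\ge t}\pi_v$. Let $\varphi(s)=2s-s^2$ on $[0,1]$ and $\varphi(s)=1$ for $s\ge1$. Define

$$
\Psi_t(x)=\frac1t\|Y(x-x^t)\|^2+\sum_{v:\,t_v<t}\pi_v(x_v-1)^2+4\sum_{v:\,t_v=t}\varphi(\pi_vx_v).
$$

**Lemma 7.** *At the end of stage $t$, $\mathbb E\Psi_t\le8m_t$.*

*Proof.* The direction in step 3 satisfies $Y\Delta=e-(W-tI)W^{-1}e=tW^{-1}e$. On the segment in step 4, $\Psi_t$ is a quadratic with leading coefficient

$$
t\|W^{-1}e\|^2+e^TW^{-1}(W-tI)W^{-1}e-4\|\xi\|^2=e^TW^{-1}e-4\|\xi\|^2\le0 .
$$

By Jensen's inequality, no move increases $\mathbb E\Psi_t$.

At the start of the stage, the first term of $\Psi_t$ is zero. The second is at most the final potential of the preceding stage, and is zero in the first stage. The third has expectation at most $8\sum_{t_v=t}\pi_v$, because $\varphi(s)\le2s$ and $\mathbb Ex_v=1$. Induction over the stages completes the proof. $\square$

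Put $g_v=(M+t_vI)^{-1}y_v$. Then

$$
y_v=Mg_v+t_vg_v,\qquad g_v^TMg_v+t_v\|g_v\|^2\le\pi_v^2, \tag{8}
$$

where the inequality is admissibility. Define $N=\sum_vt_v^2\,g_vg_v^T/\pi_v$. This matrix is deterministic and does not depend on the stage. By (8), $\operatorname{tr}N\le\sum_vt_v\pi_v$. Let $\nu(s)$ be the number of eigenvalues of $N$ greater than $s$.

**Lemma 8.** *At the end of stage $t$,*

$$
|\mathcal F|\le8\sum_{v:\,t_v<t}\pi_v(x_v-1)^2+16m_t+2\nu(t/8).
$$

*Proof.* Let $W_0=M+tI$, and let $d$ be the number of eigenvalues of $W_0^{-1/2}WW_0^{-1/2}$ below $1/2$.

We first show that $|\mathcal F|\le2d$. Let $Z$ have columns $W_0^{-1/2}y_v/\pi_v$ for $v\in\mathcal F$. They have norm at most $1$ by admissibility. Consider the vectors $\xi$ for which $Z\xi$ is orthogonal to the eigenvectors belonging to those $d$ eigenvalues. They form a subspace of dimension at least $|\mathcal F|-d$. Since the stage has ended, each nonzero $\xi$ in this subspace satisfies

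$$
4\|\xi\|^2<e^TW^{-1}e\le2\|Z\xi\|^2 .
$$

Hence $|\mathcal F|\ge\operatorname{tr}Z^TZ\ge2(|\mathcal F|-d)$, that is, $|\mathcal F|\le2d$.

We now bound $d$. Write $n_+$ for the number of positive eigenvalues of a symmetric matrix. It is monotone, subadditive and invariant under congruence, and $d=n_+(W_0-W-\frac12W_0)$.

A vertex outside $\mathcal R$ either has $t_v\ge t$ or lies in $\mathcal Z=\{v:t_v<t,\ x_v\in\{0,2\}\}$. By (8) and the inequality $(a+a')(a+a')^T\preceq2aa^T+2a'a'^T$,

$$
W_0-W=\sum_{v\notin\mathcal R}\frac{y_vy_v^T}{\pi_v}\preceq N'+2N,
\qquad
N':=\sum_{v\in\mathcal Z}\frac{y_vy_v^T}{\pi_v}+2\sum_{v:\,t_v\ge t}\frac{Mg_vg_v^TM}{\pi_v}.
$$

For $v\in\mathcal Z$ we have $t_v<t$, so $y_v^TW_0^{-1}y_v\le\pi_v^2$. Also $MW_0^{-1}M\preceq M$. With (8), these facts give

$$
\operatorname{tr}(W_0^{-1}N')\le\sum_{v\in\mathcal Z}\pi_v+2m_t .
$$

Since $W_0\succeq tI$,

$$
d\le n_+\big(N'-\tfrac14W_0\big)+n_+\big(2N-\tfrac t4I\big)\le4\operatorname{tr}(W_0^{-1}N')+\nu(t/8).
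$$

Finally, $(x_v-1)^2=1$ on $\mathcal Z$, and the lemma follows. $\square$

## C Proof of Theorem 2

Nonnegativity and unbiasedness were noted in Appendix B. The coordinates with $t_v=t$ do not change after stage $t$. Let $k_t$ be the number of them that are positive. At the end of the stage, each of these lies in $\mathcal F$ or has $\varphi(\pi_vx_v)=1$.

Let $\delta^t$ be the total change of $x$ during stage $t$. The three terms of $\Psi_t$ are nonnegative, so Lemma 8 gives

$$
\frac1t\|Y\delta^t\|^2+k_t\le8\Psi_t+16m_t+2\nu(t/8),
$$

with $\Psi_t$ evaluated at the end of the stage. The martingale increments $Y\delta^t$ of different stages are orthogonal in expectation. By Lemma 7 and $p_v\le t_v$,

$$
\mathbb E\Big[\|Y(x-\mathbf 1)\|^2+\sum_{v:\,x_v>0}p_v\Big]\le\sum_tt\,\big(80m_t+2\nu(t/8)\big).
$$

The stages are indexed by distinct powers of two, so $\sum_tt\,m_t\le2\sum_vt_v\pi_v$. An eigenvalue $\sigma$ of $N$ is counted by $\nu(t/8)$ only when $t<8\sigma$, and these values of $t$ sum to at most $16\sigma$. Hence

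$$
\sum_tt\,\nu(t/8)\le16\operatorname{tr}N\le16\sum_vt_v\pi_v .
$$

The expectation is therefore at most $192\sum_vt_v\pi_v\le384\sum_vp_v\pi_v$. $\square$

## D Proof of Theorem 3 and its Corollaries

**Part (a).** Apply Theorem 1 with $H=H_r$, $z=u$ and $\theta=C^1_{\max}$. We have $J(u)=0$ and $R_H(\theta)\le C^r_{\max}$. By Cauchy–Schwarz,

$$
L_H(u)^2\le\bar C\cdot\frac1n\sum_v\|q_v-h_v\|^2=\bar C\,\Sigma_r .
$$

Now use (2). Corollary 4 follows in the same way from the last sentence of Theorem 1.

**Part (b).** Theorem 2 gives $\mathbb Ew=u$ and $\mathbb E[J(w)+\tau C(S)]\le384\,\tau\mathcal D_\tau$. Markov's inequality and (2) give the two displayed bounds.

To bound $\mathcal D_\tau$, let $\pi$ be the fixed point of $\Gamma$, and put $\rho_v=\|q_v-h_v\|/n$. For each power of two $s$, set

$$
U_s=\{v:s\le C(v)<2s\},\qquad r_s=\operatorname{rank}\{h_v:v\in U_s\}.
$$

Let $U=\{v\in U_s:\pi_v\ge\rho_v/\sqrt{\tau s}\}$ and $M_U=\sum_{v\in U}y_vy_v^T/\pi_v$. By the Eckart–Young theorem, the eigenvalues of $M_U$ after the largest $r_s$ sum to at most $\sum_{v\in U}\rho_v^2/\pi_v$. For $v\in U$ we have $M+p_vI\succeq M_U+\tau sI$. The fixed point equation then gives

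$$
\sum_{v\in U}\pi_v\le\operatorname{tr}\big(M_U(M_U+\tau sI)^{-1}\big)\le r_s+\sum_{v\in U}\frac{\rho_v^2}{\tau s\,\pi_v}\le r_s+\sum_{v\in U}\frac{\rho_v}{\sqrt{\tau s}} .
$$

By the definition of $U$, the inequality between the two outer expressions also holds with $U_s$ in place of $U$. Multiply it by $2s$ and sum over $s$ to get

$$
\mathcal D_\tau\le\sum_s2s\,r_s+\frac{2L_H(u)}{\sqrt\tau}.
$$

For each nonempty $U_s$, the integrand defining $R_H(C^1_{\max})$ is at least $r_s$ on $[s/2,s)$. Hence $\sum_s2s\,r_s\le4R_H(C^1_{\max})$.

**Part (c).** Apply Theorem 2 with $y_v=\phi_v$, which is nonzero because $P_\lambda$ contains the constants. The Lewis weights $\omega$ are admissible for all positive prices. Take $p_v=\tau C(v)$, and write $B_0=384\sum_v\omega_vC(v)$. Some outcome $x\ge0$, with support $S$, satisfies

$$
\|Y(x-\mathbf 1)\|^2+\tau C(S)\le\tau B_0 .
$$

Let $\tau\to0$. There are finitely many supports, so a single set $S$ with $C(S)\le B_0$ occurs along a sequence. The cone generated by $\{\phi_v:v\in S\}$ is closed, so it contains $\sum_v\phi_v$. By Carathéodory's theorem for cones, $\sum_v\phi_v$ is a nonnegative combination of at most $m$ of these generators. Dividing the coefficients by $n$ gives the required coreset.

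For the last claim, let $\mathcal S$ be the finite family of supports of exact coresets with at most $m$ vertices. We have shown that

$$
\min_{S\in\mathcal S}\sum_vC(v)\big(\mathbf 1[v\in S]-384\,\omega_v\big)\le0
$$

for every positive $C$, and by continuity this holds for every $C\ge0$. The minimax theorem gives a distribution on $\mathcal S$ with $\Pr(v\in S)\le384\,\omega_v$ for all $v$.

**Corollary 5.** Take $y_v=q_v/n$, $\pi_v=k/n$ and $p_v=\frac\gamma k\big(1+C(v)/\bar C\big)$. Then $M=P^{2\ell}/k$, and

$$
y_v^T(M+p_vI)^{-1}y_v\le\frac kn\big[P^{2\ell}(P^{2\ell}+\gamma I)^{-1}\big]_{vv}\le\pi_v^2 .
$$

So $\pi$ is admissible, and $\sum_vp_v\pi_v=2\gamma$. Apply Theorem 2 and divide by $\gamma$. $\square$
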